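# Minimax-Optimal Regret with Policy-Sized Memory for Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the memory needed for minimax-optimal regret in episodic tabular Markov decision processes with i.i.d. initial states. With $S$ states, $A$ actions and horizon $H$, standard model-free algorithms store a $Q$-table of $SAH$ numbers. We give an algorithm, Lattice-V, that stores $\tilde O(SH)$ bits, about the size of one policy. Its regret over $K$ episodes is $\tilde O(\sqrt{H^3SAK}+S\,\mathrm{poly}(A,H))$, and the leading term adapts to the variance of the optimal value function. Conversely, sublinear regret requires $\Omega(SH\log A)$ bits. The algorithm recovers optimistic action values from a state-value function by rounding to randomly shifted lattices. A telescoping argument shows that relearning the information it discards costs only logarithmic factors in the leading term.

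## 1 Introduction

A reinforcement learning (RL) agent spends both reward and memory while it learns. Model-based methods store an estimated transition kernel. Model-free methods store only a $Q$-table, and this saving is a main reason for studying them (Strehl et al., 2006; Jin et al., 2018).

We consider episodic Markov decision processes (MDPs) with $S$ states, $A$ actions, horizon $H$ and step-dependent transitions. The minimax regret over $K$ episodes is $\Omega(\sqrt{H^3SAK})$ for large $K$, even with a fixed initial state (Jin et al., 2018; Domingues et al., 2021). The published algorithms attaining this rate keep at least one number per state-action-step triple.

Our starting point is UCB-Bernstein+ (Zhang, Xue and Zheng, 2026), which combines variance-based bonuses with stage-wise updates. In that algorithm, only one action per state and step is accumulating statistics at any time, yet it still keeps a full table. The object being learned, a deterministic policy, takes only $SH\log_2A$ bits. We therefore ask:

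> *Can an agent attain the minimax regret with essentially no more memory than it needs to write down a policy?*

For bandits, constant memory suffices, because the learner can test the arms one at a time against a threshold (Liau et al., 2018). In an MDP, the threshold at a state must follow the falling estimates downstream. Errors add up over $H$ steps, so halving the total error takes about $H$ small decrements. Retesting every action for each decrement wastes a factor $H$ in samples, or $\sqrt H$ in regret. The usual remedy is variance reduction, which stores a running mean for every triple.

We answer the question affirmatively for i.i.d. initial states.

**Optimal Regret with Optimal Memory (Theorem 3.1).** Lattice-V stores $\tilde O(SH)$ bits, including its random seed. Its leading regret term is $\tilde O(\sqrt{H^3SAK})$.

**Variance Awareness (Theorem 3.1).** Without prior knowledge, the leading term improves to $\tilde O(\sqrt{SAH(\mathrm{Var}_K+K)})$. Here $\mathrm{Var}_K$ is the total conditional variance of the optimal value function along the trajectories.

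**A Matching Memory Lower Bound (Theorem 3.2).** Sublinear regret requires $\Omega(SH\log A)$ bits.

| Algorithm | Leading regret | Memory |
|---|---|---|
| MVP (Zhang et al., 2024) | $\sqrt{H^3SAK}$ | $S^2AH$ |
| UCB-Bernstein (Jin et al., 2018), UCB-Bernstein+ | $\sqrt{H^4SAK}$ | $SAH$ |
| UCB-Advantage (Zhang et al., 2020), Q-EarlySettled-Advantage (Li et al., 2023) | $\sqrt{H^3SAK}$ | $SAH$ |
| **Lattice-V** | $\sqrt{H^3SAK}$ | $SH$ |

Logarithmic factors are omitted. The earlier model-free algorithms also allow adversarial initial states.

**Technical Novelty.** The proof rests on three ideas.

(a) *Lattice certificates.* Each triple has its own randomly shifted lattice. An action needs an expensive test only when its Bellman residual crosses a lattice point.

(b) *General position.* For every value function at once, only $\tilde O(SH)$ triples lie very near their lattice points. This holds however the function was chosen.

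(c) *Telescoping.* Whenever a small cache of tested actions fills up, the estimated initial value must have dropped. This bounds the cost of emptying the cache.

## 2 Preliminaries

**Tabular Episodic MDP.** There are $S$ states, $A\ge2$ actions, $H$ steps and $K$ episodes, and $T=HK$. Initial states are drawn independently from an unknown distribution $\nu$.

A *node* is a pair $z=(s,h)$, and a *triple* is $x=(z,a)$. There are $n=SH$ nodes and $m=SAH$ triples. Playing $x$ reveals a deterministic reward $r(x)\in[0,1]$ and a next node $z'\sim\mathbb P_x$.

Functions on nodes vanish at step $H+1$. We write $\mathbb P_xf$ and $\mathbb V_x(f)$ for the mean and variance of $f(z')$, and $\nu(f)$ for the mean of $f$ at the initial node.

**Policies and Value Functions.** Let $V^\star$ be the optimal value function. Let $\pi^k$ be the possibly history-dependent policy followed in episode $k$. Define
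$$\mathrm{Regret}(T)=\sum_{k=1}^K(V^\star-V^{\pi^k})(z_1^k),\qquad \mathrm{Var}_K=\sum_{k=1}^K\sum_{h=1}^H\mathbb V_{x_h^k}(V^\star).$$

**Surplus.** The surplus of a function $W$ at $x=(z,a)$ is
$$y_W(x)=W(z)-r(x)-\mathbb P_xW .$$
If $y_W\ge0$ everywhere, then $W\ge V^\star$ by backward induction. The suboptimality gap is $\Delta=y_{V^\star}\ge0$.

**Parameters and Memory.** For a failure probability $\delta\in(0,1)$, let $\iota=\lceil C_0\log(SAT/\delta)\rceil$. Let $\Gamma$ be the least power of two with $\Gamma\ge C_1AH\iota$. Here $C_0,C_1$ are large absolute constants, and $\lesssim$ hides absolute constants that do not depend on them.

Memory includes everything the learner stores. A word has $O(\iota)$ bits, and each reward is assumed to fit in a word.

## 3 Main Results

### 3.1 The Lattice-V Algorithm

The algorithm consists of a simple subroutine, a warm-up, and a sequence of phases. They share the following terms.

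- *Stage* $i\ge0$ of a node consists of its visits numbered $2^i,\dots,2^{i+1}-1$.
- Each node has a current action. A *run* is a sequence of consecutive plays of that action at the node. When the run ends, the next action becomes current.
- A *pass* consists of one run of each of the actions $1,\dots,A$.

**The subroutine Sweep.** Each node stores a value $U(z)$, initially $H-h+1$, and a step size $\eta(z)$. At a visit, Sweep plays the current action and adds $U(z)-\eta(z)-r-U(z')$ to the sum of the current run. A run of length $\ell$ ends once its sum is at least $H\sqrt{\ell\iota}$. When a pass is completed, $U(z)$ decreases by $\eta(z)$ and a new pass begins.

At the start of each stage of $z$, the pass restarts and $\eta(z)$ is set to $\eta_0=2^{-\lceil\log_2T\rceil}$. It doubles after every $8H$ passes completed within the stage.

**Warm-up.** Let $\beta=\Gamma^{-32}$, $N_0=H^2\iota/\beta^2$ and $K_0=S\Gamma^9/\beta^5=S\Gamma^{169}$. The first $K_0$ episodes use two copies of Sweep. The *explorer* treats all rewards as zero, and the *estimator* uses the true rewards.

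All nodes start *open*. In each episode the explorer acts until it reaches an open node $z$, if it ever does. The estimator then finishes the episode. The *shortfall* recorded at $z$ is the estimator's value $U(z)$ on arrival, minus the reward it then collects. A node closes once it has at least $N_0$ records and their average is at most $\beta$. Only the count and sum of the records are stored.

The estimator's final value function is the reference $V^{\rm ref}$.

**Phases.** A phase has a parameter $\lambda$. In the first phase, $\lambda$ is the largest power of two not exceeding $\sqrt{m\iota^7/K}$. Set
$$\mathcal B=\frac{m\iota^7}{\lambda},\qquad w=\frac{\lambda}{\Gamma^{9}},\qquad M=4n\iota,\qquad \omega_j=\frac{2^j\lambda}{H},\qquad \rho(Y)=3\sqrt{\iota Y}+6H\iota .$$
Each phase starts afresh with the following objects:

- a value function $V=V^{\rm ref}+2\lambda H^2(H-h+1)$;
- *snapshots* $W^0=\dots=W^{\iota-1}=V$;
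- an empty *cache* and a new copy $U$ of Sweep;
- offsets $\xi(x)=f(x)/q\in[0,1)$.

Here $q\in[48m,96m]$ is prime, triples are identified with distinct elements of $\mathbb F_q$, and $f$ is a uniformly random polynomial of degree less than $M/2$. The offsets are therefore $(M/2)$-wise independent.

The time between two refreshes of $W^j$ is a *$j$-round*. The ends of rounds cut runs into *segments*.

A *lattice step* plays $x=(z,a)$, observes $(r,z')$, and computes
$$Z=V^{\rm ref}(z)-r-V^{\rm ref}(z'),\qquad \kappa=\lambda(1/H+Z^2),$$
$$X=(V-V^{\rm ref})(z)-(V-V^{\rm ref})(z')-w,$$
$$X^j=(W^j-V^{\rm ref})(z)-(W^j-V^{\rm ref})(z').$$
For its current segment, node $z$ stores the length $\ell$, the sums $\sum\kappa$, $\sum X$ and $\sum X^j$, and
$$Y=\sum\max\{X^2,\ \max_j(X^j)^2\}.$$

The step also updates the cache entry of $x$, creating it if necessary. The entry stores its number of samples $N$ and the sums $\sum'(Z-\kappa)$, $\sum'(Z-\kappa)^2$ and $\sum'\kappa$ over those samples. The last sum is the entry's *mass*.

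Put
$$\hat p=\xi(x)+\frac{\sum X}{\sum\kappa},\qquad \hat p^j=\xi(x)+\frac{\sum X^j}{\sum\kappa},\qquad \varepsilon=\frac{2H^4\rho(Y)}{\lambda\ell},\qquad \rho'=\rho\Big({\sum}'(Z-\kappa)^2\Big).$$
The run ends as soon as one of two rules holds:
$$\lfloor\hat p-\varepsilon\rfloor\ge\lfloor\hat p^j+\varepsilon\rfloor\quad\text{for some }j,\tag{R1}$$
$$\frac{\sum X-\rho(Y)}{\ell}+\frac{\sum'(Z-\kappa)-\rho'}{N}\ge0.\tag{R2}$$

**Algorithm 1: one episode of a phase.**

On arriving at a node $z$, count the visit and proceed as follows.

- If $z$ has completed $\Gamma^{15}$ passes in its current stage, *hand over* the rest of the episode to Sweep, which keeps its own counters.
- Otherwise make a lattice step with the current action. If this completes a pass, set $V(z)\leftarrow\max\{V(z)-w,0\}$.

After the episode:

1. Set $V\leftarrow\min\{V,\ U+2\lambda H^2(H-h+1)\}$. Restart the pass at each node where this changes $V$.
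2. Let $j<\iota$ be the largest level such that at least $M$ entries have reached mass $\omega_j$ during the current $j$-round. If the next episode's index within the phase is a power of two, take $j=\iota-1$ instead. If $j$ is defined, set $W^0,\dots,W^j\leftarrow V$, delete all entries of mass less than $\omega_{j+1}$, and start a new segment at every node.
3. Let $\Omega$ be the sum of $\kappa$ over all lattice steps of the phase. If $\Omega>\mathcal B$, start a new phase with parameter $\lambda/2$.

### 3.2 Theoretical Guarantees

**Theorem 3.1.** *Lattice-V always uses $O(SH\iota^2)$ words of memory. With probability at least $1-\delta$,*
$$\mathrm{Regret}(T)\lesssim\iota^{7/2}\sqrt{SAH\,(\mathrm{Var}_K+K)}+S\Gamma^{170},$$
*and also*
$$\mathrm{Regret}(T)\lesssim\iota^{7/2}\sqrt{H^3SAK}+S\Gamma^{170}.$$

The proof is in Appendix F. Compared with UCB-Bernstein+, the memory is smaller by a factor $A$ and the leading regret by a factor $\sqrt H$, up to logarithms. When $\mathrm{Var}_K\ge K$, the first leading term matches the term $\sqrt{SAH\,\mathrm{Var}_K}$ that Zhou et al. (2023) obtain with a full table.

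The additive term is linear in $S$ and polynomial in $A,H,\iota$. Its degree is very large, and we have not tried to reduce it. The theorem settles the leading rate and is not a claim about practical sample sizes.

**Theorem 3.2.** *Suppose a learner carries at most $\frac16SH\log_2A-1$ bits from each episode to the next. It may know the episode index, use fresh randomness, and use unlimited space within an episode. Then some MDP with uniform $\nu$ forces $\mathbb E\,\mathrm{Regret}(T)\ge T/8$.*

The proof is in Appendix G. Thus, up to logarithmic factors, the least memory that permits sublinear regret also permits the optimal rate.

## 4 Our Technical Tool: Lattice Certificates

Fix a phase. Let $c(x)=y_{V^{\rm ref}}(x)$ and $\mu(x)$ be the means of $Z$ and $\kappa$ at $x$. For a function $W$, define
$$\alpha_W(x)=(W-V^{\rm ref})(z)-\mathbb P_x(W-V^{\rm ref}),\qquad p_W(x)=\xi(x)+\frac{\alpha_W(x)}{\mu(x)}.$$
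Then $y_W=\alpha_W+c$.

The term $\alpha_W$ is cheap to estimate because $W-V^{\rm ref}$ is small. The term $c$ is expensive to estimate, and it is what a variance-reduced $Q$-table remembers. We replace that memory by an invariant.

**Definition 4.1.** A function $W$ is *certified at $x$* if
$$(\lfloor p_W(x)\rfloor-\xi(x))\,\mu(x)+c(x)\ge0 .$$

Since $p-1<\lfloor p\rfloor\le p$,
$$y_W(x)\ge\mu(x)\ \Longrightarrow\ W\text{ is certified at }x\ \Longrightarrow\ y_W(x)\ge0.\tag{1}$$
Rule (R1) transfers a certificate from a snapshot without estimating $c$. Rule (R2) creates a certificate from cached samples.

Let $\|p\|$ be the distance from $p$ to the nearest integer, and put $u=M/(48m)=\iota/(12A)$.

**Lemma 4.2 (General position).** *With probability at least $1-e^{-\iota}$ over the offsets, every possible snapshot $W$ has fewer than $M/2$ triples with $\|p_W(x)\|\le u$.*

*Proof.* Put $k=M/2=2n\iota$. The claim is trivial if $k>m$, so assume $k\le m$. The reference and $\lambda$ are fixed before the offsets are drawn.

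For fixed $W$ and $x$, the event $\|p_W(x)\|\le u$ has probability at most $2u+1/q\le3u$. By $k$-wise independence, the probability that it holds for $k$ triples is at most
$$\binom mk(3u)^k\le(3eum/k)^k=(e/8)^k\le e^{-k}.$$
Snapshot values lie in $[0,2H]$ and are multiples of $\min\{w,\eta_0\}\ge T^{-2}$ (Lemma C.1). Hence there are at most $e^{n\iota}$ possible snapshots. A union bound finishes the proof. ∎

We now outline the main calculation, ignoring $w$, estimation errors and logarithms. Appendix F makes it rigorous.

Let $D=W^j-V\ge0$. An action keeps being played only while (R1) fails. Its position must then have moved past a lattice point, so
$$D(z)-\mathbb P_xD\ge\mu(x)\,\|p_{W^j}(x)\|\ge0 .$$
Along an episode, the left sides telescope to at most $\nu(D)$ in expectation.

Suppose a $j$-round lasts $K_r$ episodes and lowers $\nu(V)$ by $d_r$. If $M$ entries reach mass $\omega_j$ in this round, Lemma 4.2 gives
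$$K_rd_r\gtrsim Mu\,\omega_j\asymp M^2\omega_j/m.$$
An entry of mass $\omega_j$ costs surplus about $\sqrt{\omega_j/\lambda}$. So the round costs at most about $\sqrt{mK_rd_r/\lambda}$.

If $R$ is the total surplus, monotonicity of $V$ gives $\sum_r\sqrt{K_rd_r}=\tilde O(\sqrt R)$. Therefore $R=\tilde O(\Omega+\sqrt{mR/\lambda})$, and hence $R=\tilde O(\Omega+m/\lambda)$. Since $\Omega\lesssim\lambda H^2K$, balancing $\lambda$ gives the minimax rate.

## 5 Conclusion

With i.i.d. initial states, $\tilde\Theta(SH)$ bits are necessary and sufficient for the minimax leading regret, up to logarithmic factors.

Two questions remain open. The first is whether the result holds for adversarial initial states, since both the warm-up and the telescoping argument use a fixed $\nu$. The second is whether the additive term can be reduced to $SA\,\mathrm{poly}(H)$ at the same memory.

---

Appendix A discusses earlier work. Appendices B–E prepare the proofs, and Appendices F and G prove the two theorems. If $K\le K_0$, the regret is at most $HK_0\le S\Gamma^{170}$ and only $O(n)$ words are used. We therefore assume $K>K_0$ when analyzing the phases.

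## A Related Work

**Online RL for Tabular MDPs.** Variance reduction with a reference function was used by Sidford et al. (2018) and brought to regret minimization by Zhang et al. (2020). Our split $y_W=\alpha_W+c$ is their decomposition, but we do not retain the estimates of $c$. The quantity $\mathrm{Var}_K$ is from Zhou et al. (2023). With a generative model, Chen et al. (2026) use value snapshots at dyadic scales and $\tilde O(SA)$ memory.

**Learning with Limited Memory.** Liau et al. (2018) give constant-memory bandit algorithms. Agarwal et al. (2022) and Huang et al. (2026) trade memory against passes and batches. Sweep combines the threshold tests of Liau et al. with monotone decrements, as in Delayed Q-learning (Strehl et al., 2006) and Even–Shiloach trees (1981). We use it only as a subroutine.

**Related Techniques.** Random shifts before rounding appear in space-bounded derandomization (Saks and Zhou, 1999). Lemma 4.2 is a quantitative version of perturbing a linear program to avoid degeneracy (Charnes, 1952). The telescoping argument is analogous to the energy identity for electrical flows (Doyle and Snell, 1984).

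## B Auxiliary Lemmas

We use the Azuma–Hoeffding inequality in the following form. A sum of $\ell$ martingale differences, each confined to a predictable interval of length $b$, exceeds $b\sqrt{\ell\iota}$ in absolute value with probability at most $2e^{-2\iota}$.

**Lemma B.1.** *Let $D_1,\dots,D_T$ be adapted, with $|D_i|\le b$ and conditional means $\bar D_i$. With probability at least $1-4Te^{-\iota}$, every initial partial sum satisfies*
$$\Big|\sum(D_i-\bar D_i)\Big|\le3\sqrt{\iota\sum D_i^2}+2b\iota.\tag{2}$$
*If the $D_i$ are nonnegative, this implies*
$$\sum D_i\le2\sum\bar D_i+13b\iota,\qquad\sum\bar D_i\le2\sum D_i+13b\iota.\tag{3}$$

*Proof.* For $|v|\le1/2$ we have $e^{v-v^2}\le1+v$. Thus $\exp(\gamma\sum(D_i-\bar D_i)-\gamma^2\sum D_i^2)$ is a supermartingale whenever $|\gamma|\le1/(2b)$.

Apply Ville's inequality to $\gamma=\pm2^{-i}/(2b)$ for $0\le i\le\lceil\log_2T\rceil$. The left side of (2) is then at most $|\gamma|\sum D_i^2+\iota/|\gamma|$ for each such $\gamma$. Choosing the largest $|\gamma|\le\sqrt{\iota/\sum D_i^2}$ gives (2).

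For (3), use $3\sqrt{\iota\sum D_i^2}\le\frac12\sum D_i+\frac92b\iota$. ∎

**Lemma B.2.** *If $e_1\ge\dots\ge e_N\ge0$, then $\sum_{i:\,2^i\le N}2^ie_{2^i}\le2\sum_ke_k$.*

*Proof.* The disjoint intervals $(2^{i-1},2^i]$ contain at least $2^{i-1}$ integers each, and $e_k\ge e_{2^i}$ on the $i$-th interval. ∎

**Lemma B.3.** *Under any policy, $\mathbb E\sum_h\mathbb V_{x_h}(V^\star)\le2H^2$.*

*Proof.* Shift the index in the second moments and use $\mathbb P_{x_h}V^\star\le V^\star(z_h)\le H$. The expectation is then at most
$$\mathbb E\sum_h\big(V^\star(z_h)^2-(\mathbb P_{x_h}V^\star)^2\big)\le2H\,\mathbb E\sum_h\big(V^\star(z_h)-\mathbb P_{x_h}V^\star\big)\le2H^2.\qquad∎$$

## C Basic Properties of Lattice-V

A $j$-round is *full* if at least $M$ entries reach mass $\omega_j$ during it. For a given phase, let $F_j$ be the number of full $j$-rounds and $N_{\rm seg}$ the number of nonempty segments.

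**Lemma C.1.** *The following hold surely.*

*(a) In Sweep, $U$ is nonincreasing and lies in $[0,H-h+1]$. Each node plays in at most $8H\iota^2$ passes.*

*(b) In every phase, $1/T\le\lambda\le\Gamma^{-81}$, $\lambda K\le\mathcal B$, $\Omega\le2\mathcal B$ and $S\Gamma^{84}\le\sqrt{SK}\le\mathcal B$. The function $V$ is nonincreasing and lies in $[0,2H]$. Moreover,*
$$|X|,\ |X^j|,\ |Z-\kappa|\le3H,\qquad\lambda/H\le\kappa\le2\lambda H^2\le1.$$

*(c) At most $2M$ entries reach mass $\omega_j$ in any $j$-round. They belong to distinct triples and were created in that round.*

*(d) At most $N_{\rm seg}$ entries are created in a phase, and $MF_j\le N_{\rm seg}\le S\Gamma^{16}$.*

*(e) The algorithm uses $O(n\iota^2)$ words.*

*Proof.* (a) A run can end only with a positive sum, which requires $U(z)>\eta(z)$. Hence $U\ge0$. Doubling a step size $\eta$ requires $8H\eta\le H$, so each stage uses at most $\iota$ step sizes. Each node has at most $\iota$ stages.

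(b) We have $|Z|\le H$, which gives $\lambda/H\le\kappa\le2\lambda H^2$. A phase can end only if $2\lambda H^2T>m\iota^7/\lambda$, so the next parameter is still at least $1/T$. The remaining bounds follow from $\lambda^2\le m\iota^7/K$, $K>S\Gamma^{169}$ and $0\le V\le V^{\rm ref}+2\lambda H^3$.

(c) The round ends after the first episode in which the count reaches $M$, and one episode adds at most $H\le M$ to the count. Every entry of mass below $\omega_{j+1}$ is deleted when a $j$-round begins. An entry of mass at least $\omega_j$ is not deleted before that round ends.

(d) Entries are created only at the first step of a segment, so $MF_j\le N_{\rm seg}$.

Each node completes at most $\iota\Gamma^{15}$ passes and has at most $8H\iota^2$ restarts. There are thus at most $S\Gamma^{16}/4$ runs. Snapshots are refreshed at most $\sum_jF_j+\iota\le N_{\rm seg}/(4n)+\iota$ times, and each refresh cuts at most $n$ runs. Hence
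$$N_{\rm seg}\le S\Gamma^{16}/4+N_{\rm seg}/4+n\iota,$$
which gives the bound.

(e) An entry with mass in $[\omega_j,\omega_{j+1})$ was created in the current $j$-round, and no entry reaches $\omega_\iota$. By (c), the cache holds at most $2M\iota$ entries. The snapshots, segment sums and hash coefficients take $O(n\iota)$ words. The warm-up and Sweep take $O(n)$ words. All stored numbers are rationals with $O(\iota)$ bits, and the rules can be evaluated exactly by squaring. ∎

## D Probability Events

We work on the event that Lemma 4.2 holds in every phase and that the following inequalities hold at all lengths.

1. Azuma–Hoeffding holds for the next-node values in each run of Sweep, for the sums indicated in Lemmas E.1 and E.2, and for $\kappa$ in each segment.
2. Inequality (2), with $b=3H$, holds for $X$ and each $X^j$ in every segment, and for $Z-\kappa$ in every cache entry.
3. Inequality (3) holds for the sums over steps or episodes indicated in Appendix F. For a quantity that is nonnegative only under optimism, it is applied to the positive part.

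Each sequence is specified by its type, its starting time, and possibly a node, step or level. Whether an observation belongs to a sequence is decided before its outcome is drawn. The number of inequalities is polynomial in $S,T,\iota$. For large $C_0$, the event therefore has probability at least $1-\delta$.

## E Properties of Value Function Estimates

A *leg* is the portion of an episode, possibly empty, controlled by one copy of Sweep. It begins and ends at stopping times. Its *last node* is the node at which control is released.

**Lemma E.1.** *For each copy of Sweep, $y_U\ge0$ at all times. Put $e=U-V^\star$ and $\Phi(N)=\Gamma^3(\sqrt{SN}+S)$. After $N$ legs, let $E$ be the sum of $e$ at their last nodes. Then*
$$\sum_{\rm steps}y_U(x_t)\le E+\Phi(N),\qquad\sum_{\rm legs}e(\text{first node})\le2E+2\Phi(N).$$
*Values are taken at the start of the relevant episode. For the explorer, $y_U$ and $V^\star$ refer to zero rewards.*

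*Proof.* Initially $y_U\ge0$. During a run, the increments have conditional means $y_U(x)-\eta(z)$. These means are nondecreasing, because downstream values only fall. When the run ends, Azuma–Hoeffding shows that their sum is nonnegative, so the last one is nonnegative too. Thus $y_U(x)\ge\eta(z)$ for every action when a pass is completed, and the update preserves $y_U\ge0$.

Let $G=\sum_ty_U(x_t)$. By the stopping rule and Azuma–Hoeffding, any run of length $\ell$, finished or not, satisfies $\sum(y_U-\eta)\le2H\sqrt{\ell\iota}+H$. There are at most $8SAH^2\iota^2$ runs and $HN$ steps. Cauchy–Schwarz gives
$$G\le\sum_t\eta_t+\Phi(N)/8.$$

If a step size $\eta>\eta_0$ is in use, then $U(z)$ has fallen by at least $4H\eta$ in the current stage. So $4H\eta$ is at most the value of $e(z)$ at the first visit of that stage. Lemma B.2, applied at each node, yields
$$\sum_t\eta_t\le1+\frac1{2H}\sum_te(z_t).$$

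Next, $e(z_t)-\mathbb P_{x_t}e=y_U(x_t)-\Delta(x_t)\le y_U(x_t)$. Sum this from step $h$ onward over the legs that act at step $h$. By Azuma–Hoeffding, the total of $e$ at step $h$ of those legs is at most
$$G+E+H\sqrt{HN\iota}.$$
Summing over whole legs gives the same bound for their first nodes.

Consequently $G\le1+\frac12(G+E+H\sqrt{HN\iota})+\Phi(N)/8$. Both claims follow. ∎

**Lemma E.2.** *Let $e^{\rm ref}=V^{\rm ref}-V^\star\ge0$. For every policy started from $\nu$ and every $h$,*
$$\mathbb E\,e^{\rm ref}(z_h)^2\le5H^2\beta^2.$$

*Proof.* Let $N$ be the number of estimator legs and $N(z)$ the number of records at $z$. These legs end at step $H+1$, so $E=0$. By telescoping, Lemma E.1 and Azuma–Hoeffding, all shortfalls together sum to at most $2\Phi(N)$.

The shortfalls at $z$ sum to at least $\beta N(z)-2HN_0$. This is immediate if $N(z)\le N_0$. Otherwise it holds because $z$ was still open before its last record. Hence $\beta N\le2\Phi(N)+2HnN_0$, which gives $N\le S\Gamma^7/\beta^3$.

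Let $U^\circ$ be the explorer's final value function. For the explorer, $V^\star=0$ and $E\le HN$. Monotonicity, Lemma E.1 and Azuma–Hoeffding for the initial states give
$$K_0\,\nu(U^\circ)\le2HN+3\Phi(K_0)\le\beta^2K_0.$$
The explorer never acted at a node that remains open, so $U^\circ\ge1$ there. Under any policy, $U^\circ(z_h)$ is a nonnegative supermartingale. Every policy therefore reaches an open node with probability at most $\beta^2$.

At a closed node $z$, each recorded return has conditional mean at most $V^\star(z)$. The closing rule, monotonicity and Azuma–Hoeffding give
$$e^{\rm ref}(z)\le\beta+H\sqrt{\iota/N_0}=2\beta.$$
The second moment is thus at most $4\beta^2+H^2\beta^2$. ∎

**Lemma E.3.** *After any $\ell$ steps of a segment on $x$, we have $|\hat p^j-p_{W^j}(x)|\le\varepsilon$ for all $j$. Moreover, $V$ is always certified at every triple. In particular, $y_V\ge0$ and $V\ge V^\star$.*

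*Proof.* Write $\mu=\mu(x)$. Let $\bar\alpha$ be the average conditional mean of $X$ over the segment. We use
$$\sum\kappa\ge\ell\lambda/H,\qquad \mu\ge\lambda/H,\qquad \Big|\sum X\Big|\le\sqrt{\ell Y},\qquad \Big|\sum\kappa-\ell\mu\Big|\le2\lambda H^2\sqrt{\ell\iota}.$$
These give
$$\left|\frac{\sum X}{\sum\kappa}-\frac{\bar\alpha}{\mu}\right|\le\frac{\rho(Y)}{\ell\mu}+\frac{|\sum X|\,|\sum\kappa-\ell\mu|}{\ell\mu\sum\kappa}\le\frac{H\rho(Y)+2H^4\sqrt{\iota Y}}{\lambda\ell}\le\varepsilon .$$
The same computation for $X^j$ proves the first claim.

We prove certification by induction over time. Initially $y_V=c+2\lambda H^2\ge\mu$, so (1) applies. Lowering downstream values increases $p_V(x)$ and preserves certification at $x$. If step 1 lowers $V(z)$, then $y_V(x)\ge y_U(x)+2\lambda H^2\ge\mu(x)$ for all actions at $z$.

It remains to consider a completed pass. Let $V'$ be the current $V$ with $V(z)$ lowered by $w$. The conditional mean of $X$ is $\alpha_{V'}(x)$. It is nondecreasing within the segment, so its final value is at least $\bar\alpha$.

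- If (R1) ends the run, then $\lfloor p_{V'}(x)\rfloor\ge\lfloor p_{W^j}(x)\rfloor$. The snapshot $W^j$ is certified by induction.
- If (R2) ends the run, then (2) gives $\bar\alpha+c(x)-\mu\ge0$. Hence $y_{V'}(x)\ge\mu$.

In both cases $V'$ is certified at $x$, and it stays so for the rest of the pass. Completing the pass therefore preserves certification. By (1), the truncation at zero never changes the update. ∎

## F Proof of Theorem 3.1

The memory bound is Lemma C.1(e). For the regret, fix a phase and number its episodes from $1$. Let $V^k$ be the value function at the start of episode $k$, and put $e^k=V^k-V^\star$. Define
$$G_k=\sum_{\text{lattice steps}}y_V+\sum_{\text{Sweep steps}}y_U+2\lambda H^3\,\mathbb I[\text{hand-over}]\in[0,3H^2],$$
where the sums are over episode $k$. Let $R=\sum_k\mathbb E_kG_k$, where $\mathbb E_k$ conditions on everything before the initial state of episode $k$ is drawn. We will show that $R\lesssim\mathcal B$.

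**Lemma F.1.** *We have $\sum_k\nu(V^k-V^{\pi^k})\le R$, and*
$$R\lesssim\sum_{\text{lattice steps}}y_V+\mathcal B+\sqrt{\mathcal BR}+R/\Gamma.$$

*Proof.* At a hand-over, $V\le U+2\lambda H^3$. Consider any node reached before Sweep first acts in the episode. Telescope $V$ from that node to the hand-over or the end of the episode, and telescope $U$ after a hand-over. This shows that $V^k$ at the node exceeds the expected remaining reward by at most the conditional mean of $G_k$.

At the initial node this gives the first claim. It also shows that the sum of $e^k$ over these nodes has $\mathbb E_k$-mean at most $H\,\mathbb E_kG_k$. By (3), the realized total of these errors over the phase is $\lesssim H(R+\mathcal B)$.

A stage contains a hand-over only if $V(z)$ has fallen by $\Gamma^{15}w=\lambda\Gamma^6$ during it. The error at the first visit of that stage is then at least $\lambda\Gamma^6$. By Lemma B.2, the number $N$ of hand-overs satisfies
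$$N\lesssim\frac{H(R+\mathcal B)}{\lambda\Gamma^6}.$$
By Lemma E.1, the last two terms of $G_k$ total at most
$$\Phi(N)+2\lambda H^3N\lesssim\sqrt{n(R+\mathcal B)/\lambda}+\mathcal B+R/\Gamma.$$
Finally, $n/\lambda\le\mathcal B$, and (3) gives $R\le2\sum_kG_k+39H^2\iota$. ∎

Define the *error* of a segment as $17H^6\rho(Y)$, using its final value of $Y$. Let $\mathcal E$ be the total error of all segments in the phase.

**Lemma F.2.** *We have $\mathcal E\le2\Gamma^{-16}\mathcal B$. Writing $\omega$ for the final mass of an entry,*
$$\sum_{\text{lattice steps}}y_V\lesssim\mathcal B+\iota^{3/2}\sum_{\rm entries}\sqrt{\omega/\lambda}.$$

*Proof.* The function $V$ and all snapshots lie between $V^\star$ and $V^{\rm ref}+2\lambda H^3$. Each step therefore adds $\lesssim e^{\rm ref}(z)^2+e^{\rm ref}(z')^2+\beta^2$ to $Y$. By Lemma E.2 and (3),
$$\sum_{\text{steps after the warm-up}}e^{\rm ref}(z_t)^2\lesssim H^3\beta^2K.\tag{4}$$
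Cauchy–Schwarz and Lemma C.1 now give
$$\mathcal E\le\Gamma^{16}\beta\sqrt{SK}+S\Gamma^{23}\le2\Gamma^{-16}\mathcal B.$$

Consider a segment on $x$ with $\ell+1\ge2$ steps. Rule (R2) failed after its first $\ell$ steps. By (2), those steps satisfy
$$\sum y_V\le\ell(w+\mu(x))+2\rho(Y)+2\rho'\ell/N,$$
where $Y$, $\rho'$ and $N$ are taken at that time. The last step of any segment contributes at most $2H$.

Since $(Z-\kappa)^2\le4\kappa/\lambda$, we have $\rho'\le6\sqrt{\iota\omega/\lambda}+6H\iota$. Over the segments of one entry, the ratios $\ell/N$ sum to at most $\sum_{i\le K}1/i\le\iota$.

The remaining terms total $\lesssim wT+\sum_t\mu(x_t)+\mathcal E+H\iota^2N_{\rm seg}$. By (3), $\sum_t\mu(x_t)\le2\Omega+13\iota$. Each of the four terms is therefore $\lesssim\mathcal B$. ∎

The next lemma is the central estimate.

**Lemma F.3.** *For every level $j$,*
$$MF_j\sqrt{\omega_j}\lesssim\sqrt{m(\iota R+\mathcal B)}.$$

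*Proof.* Let $D=W^j-V\in[0,2H]$. For a lattice step put $\theta=D(z)-D(z')$, so that $X^j-X=\theta+w$.

*Step 1: an inequality for each segment.* If (R1) fails, some integer lies in $(\hat p-\varepsilon,\ \hat p^j+\varepsilon]$. By Lemma E.3,
$$\hat p^j-\hat p\ge\|\hat p^j+\varepsilon\|-2\varepsilon\ge\|p_{W^j}(x)\|-4\varepsilon .$$
Apply this just before the last step of a segment, and multiply by $\sum\kappa$. Since $\sum\kappa\le2\lambda H^2\ell$, we have $4\varepsilon\sum\kappa\le16H^6\rho(Y)$. The last step has $\theta\ge-2H$ and $\kappa\le1$.

Thus every segment, including one of length one, satisfies
$$\sum(\theta+w)\ge\|p_{W^j}(x)\|\sum\kappa-(\text{its error}).\tag{5}$$

*Step 2: rounds with large error.* Let $\mathcal E_r$ be the total error of a full $j$-round $r$. Call the round *noisy* if $\mathcal E_r\ge Mu\omega_j/8$, and *clean* otherwise.

The number $F'$ of noisy rounds satisfies both $MF'\le N_{\rm seg}$ and $MF'\omega_j\le8\mathcal E/u$. Multiplying these bounds and using Lemmas C.1 and F.2 gives
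$$MF'\sqrt{\omega_j}\le\sqrt{8N_{\rm seg}\mathcal E/u}\lesssim\sqrt{m\mathcal B}.$$

*Step 3: a crude count of clean rounds.* By Lemmas 4.2 and C.1(c), a full round contains at least $M/2$ triples that have $\|p_{W^j}(x)\|>u$ and collect mass at least $\omega_j$ within the round.

In a clean round, at least $M/4$ of these triples have total error at most $u\omega_j/2$. For such a triple, summing (5) over its segments in the round gives
$$\sum(\theta+w)\ge\frac u2\sum\kappa .$$
Now $\kappa\ge\lambda/H$, $w\le u\lambda/(4H)$ and $\theta\le D(z)$. Hence $V(z)$ falls by at least $u\lambda/(4H)$ during the round. This happens at no fewer than $M/(4A)$ nodes.

At a fixed node, step 1 of Algorithm 1 changes $V$ at most $8H\iota^2$ times. Completed passes lower it by at most $\iota\lambda\Gamma^6$ in total. So the node has such a fall in at most
$$8H\iota^2+4H\iota\Gamma^6/u\le\Gamma^7$$
of the $j$-rounds. The number $F''$ of clean rounds is therefore at most $4An\Gamma^7/M\le\Gamma^8$.

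*Step 4: telescoping.* Suppose a clean round lasts $K_r$ episodes and lowers $\nu(V)$ by $d_r$. The lattice steps of an episode form an initial portion of it, and $D\ge0$. Hence their values of $\theta$ sum to at most $D(z_1)$.

The conditional mean of $D(z_1)$ is $\nu(D)\le d_r$. By (3), the sum over the round satisfies
$$\sum\theta\le2K_rd_r+26H\iota\le2K_rd_r+\mathcal E_r.$$

Now sum (5) over all segments of the round. Every term $\|p_{W^j}(x)\|\sum\kappa$ is nonnegative, and the $M/2$ triples of Step 3 contribute at least $Mu\omega_j/2$. Therefore
$$\frac{Mu\omega_j}{4}\le\frac{Mu\omega_j}{2}-2\mathcal E_r\le2K_rd_r+wHK_r .$$
Since $u=M/(48m)$, this gives
$$M\sqrt{\omega_j}\lesssim\sqrt m\,\big(\sqrt{K_rd_r}+\sqrt{wHK_r}\big).\tag{6}$$

*Step 5: summing over clean rounds.* Each round lies within one block of episodes $[2^i,2^{i+1})$. Within that block, $\sum K_r\le2^i$ and $\sum d_r\le\nu(e^{2^i})$. Cauchy–Schwarz and Lemmas B.2 and F.1 yield
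$$\sum_r\sqrt{K_rd_r}\le\sum_i\sqrt{2^i\nu(e^{2^i})}\le\Big(2\iota\sum_k\nu(e^k)\Big)^{1/2}\le\sqrt{2\iota R}.$$
By Step 3,
$$\sum_r\sqrt{wHK_r}\le\sqrt{\Gamma^8wHK}\le\sqrt{\lambda K}\le\sqrt{\mathcal B}.$$
Summing (6) gives $MF''\sqrt{\omega_j}\lesssim\sqrt{m(\iota R+\mathcal B)}$. Together with Step 2, this proves the lemma. ∎

**The regret of one phase.** Let $n_j$ be the number of entries that reach mass $\omega_j$. There are at most $\sum_{i\ge j}F_i+\iota$ rounds of level $j$, so Lemma C.1(c) gives
$$n_j\le2M\sum_{i\ge j}F_i+\min\{n_j,\,2M\iota\}.$$
Also $n_j\omega_j\le\Omega\le2\mathcal B$ and $\sum_{j\le i}\sqrt{\omega_j}\le4\sqrt{\omega_i}$. By Lemma F.3,
$$\sum_{\rm entries}\sqrt\omega\le\sum_jn_j\sqrt{2\omega_j}\lesssim\iota\sqrt{m(\iota R+\mathcal B)}+\iota\sqrt{M\iota\mathcal B}.$$
Substitute this into Lemmas F.2 and F.1, using $M=4n\iota$ and $\mathcal B=m\iota^7/\lambda$. We obtain
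$$R\lesssim\mathcal B+\sqrt{\mathcal BR}+R/\Gamma.$$
For large $C_1$, it follows that $R\lesssim\mathcal B$.

**Summing over phases.** The budget $\mathcal B$ doubles from each phase to the next. Let $\mathcal B_*$ be the last budget. Over all episodes after the warm-up,
$$\sum_k\nu(V^\star-V^{\pi^k})\lesssim\mathcal B_*.$$
Both an episode's regret and its sum of gaps have conditional mean $\nu(V^\star-V^{\pi^k})$. By (3), the regret and $\sum_t\Delta(x_t)$ after the warm-up are both $\lesssim\mathcal B_*$.

The initial choice of $\lambda$, or the stopping rule of the preceding phase, gives
$$\mathcal B_*^2\le4m\iota^7\Big(K+\sum_tZ_t^2\Big),$$
where the sum is over all lattice steps.

Put $Z^\star=V^\star(z)-r-V^\star(z')$. Its conditional second moment is at most $\mathbb V_x(V^\star)+H\Delta(x)$, and $Z-Z^\star=e^{\rm ref}(z)-e^{\rm ref}(z')$. Inequalities (3) and (4) therefore give
$$\sum_tZ_t^2\lesssim\mathrm{Var}_K+H\mathcal B_*+K.$$
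Solving for $\mathcal B_*$,
$$\mathcal B_*\lesssim\sqrt{m\iota^7(\mathrm{Var}_K+K)}+mH\iota^7.$$
The warm-up adds at most $HK_0\le S\Gamma^{170}$, which proves the first regret bound. Lemma B.3 and (3) give $\mathrm{Var}_K\le4H^2K+13H^3\iota\lesssim H^2K$, which proves the second. ∎

## G Proof of Theorem 3.2

Choose an action $a^\star(z)$ uniformly and independently for each node. Set $r(z,a)=\mathbb I[a=a^\star(z)]$. Let the initial state and every next state be uniform, regardless of the action. The optimal value is $H$.

Fix an episode index and a memory content at the start of that episode. They determine a randomized, history-dependent policy that does not depend on $a^\star$. Let $P_z(a)$ be the probability that it plays $a$, given that it is at $z$. Its value is
$$v=\frac1S\sum_zP_z(a^\star(z)).$$

The state at step $h$ is independent of the preceding history. So for $z$ at step $h$, the distribution $P_z$ depends on $a^\star$ only through earlier steps. Conditionally on those steps, the inequality $(A+1)^p\le1+Ap$ for $p\in[0,1]$ gives
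$$\mathbb E\,(A+1)^{P_z(a^\star(z))}\le2 .$$
These variables are conditionally independent across the nodes of step $h$. Conditioning step by step yields $\mathbb E(A+1)^{Sv}\le2^{SH}$. By Markov's inequality and $A\ge2$,
$$\Pr(v\ge3H/4)\le\big(2(A+1)^{-3/4}\big)^{SH}\le A^{-SH/6}.$$

There are at most $A^{SH/6}/2$ memory contents. With probability at least $1/2$ over $a^\star$, all of them give value less than $3H/4$ in this episode. The expected regret of every episode, averaged over $a^\star$, is therefore at least $H/8$. Some fixed $a^\star$ then has expected total regret at least $T/8$. ∎
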